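# A COMPLEX PLANK THEOREM FOR CURVES AND THE LIMITS OF INCLINATION ESTIMATES FOR PRODUCTS OF PROJECTIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We extend Ball's complex plank theorem from points to curves. It follows that a curve of length $L$ in a complex projective space of any dimension has circumradius at most $\arctan(1+2L/\pi)$. The constant $2/\pi$ is best possible. We apply this to products of $N$ orthogonal projections onto up to $N$ subspaces of inclination at least $l$. In complex Hilbert spaces the worst contraction factor is $1-(1+o(1))\pi^2/(8N(1-l^2))$ when $l\to1$ and $N(1-l^2)\to\infty$. We find this factor exactly in real spaces, and in complex spaces when $l\le1/\sqrt2$. In these cases we also obtain the optimal bound for the effect of computational errors on infinite products.

**KEYWORDS:** Hilbert space; Inclination; Infinite product; Orthogonal projection; Plank theorem.

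**AMS Subject Classification:** 46C05, 47H09, 52C17, 32U05.

## 1. INTRODUCTION

Let $S_1,\dots,S_m$ be closed linear subspaces of a Hilbert space $H$, with intersection $S\ne H$. By the theorems of J. von Neumann [11] and I. Halperin [8], the powers of $P_{S_m}\cdots P_{S_1}$ converge strongly to the orthogonal projection $P_S$. The speed of convergence can be estimated through the *inclination*
$$l(S_1,\dots,S_m)=\inf_{x\notin S}\ \max_{1\le j\le m}\frac{\rho(x,S_j)}{\rho(x,S)},$$
where $\rho$ denotes the distance from a point to a set. Suppose that the inclination is at least $l$, and let
$$\mathcal P=P_{S_{i_N}}\cdots P_{S_{i_1}},\qquad \{i_1,\dots,i_N\}=\{1,\dots,m\}.\tag{1.1}$$
Badea, Grivaux and Müller [1] showed that
$$\|\mathcal P-P_S\|\le(1-l^2N^{-2})^{1/2}.\tag{1.2}$$
Pustylnik, Reich and Zaslavski [14] used (1.2) to control infinite products in which such blocks alternate with nonexpansive operators and each step is computed with an error. We ask how far (1.2), and with it the error bound of [14], can be improved.

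Several refinements are known. For those using the inner inclination, see [2, Section 3]. The usual argument based on linear regularity (cf. [4]) replaces $N^{-2}$ by $N^{-1}$. Feshchenko [5] studied the corresponding extremal problem for the Friedrichs number. He reduced it to lines, as we shall do, and showed that real configurations suffice.

For the inclination, the answer depends on the field of scalars. In the complex case it leads to a covering problem: how short can a curve in projective space be if it passes close to every hyperplane? The closest earlier result is Ball's theorem [3]. It says that if $u_k$ are unit vectors in a complex Hilbert space and $\sum\varepsilon_k^2\le1$, then some unit vector $x$ satisfies $|\langle x,u_k\rangle|\ge\varepsilon_k$ for all $k$. Applied directly to $n$ points of a long curve of length $L$, it gives $|\langle x,u\rangle|\ge n^{-1/2}-L/(2n)$ along the curve, which is at best about $1/(2L)$. In $\mathbb C^2$ a comparison of areas gives about $\pi/(2L)$, but volume comparisons deteriorate as the dimension grows.

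We prove that $\pi/(2L)$ is asymptotically the correct value in all dimensions. Like Ortega-Moreno [13] and Glazyrin, Karasev and Polyanskii [7], who develop Ball's ideas, we maximize a logarithmic potential and use subharmonicity. The results of [7] cover cylinders over arbitrary planar sets, but the set swept out by a moving plank is not such a cylinder. The new ingredient is a plurisubharmonic potential adapted to this motion.

Section 2 contains the statements. The results on curves are proved in Section 3 and those on projections in Section 4.

## 2. MAIN RESULTS

Inner products are linear in the first variable, and $\dim H\ge2$. Points of the projective space $\mathbb P(H)$ are represented by unit vectors. Lengths refer to the metric $d(u,v)=\arccos|\langle u,v\rangle|$. The circumradius of $E\subset\mathbb P(H)$ is
$$\operatorname{rad}E=\inf_{\|x\|=1}\ \sup_{u\in E}d(x,u).$$
For $0<\varepsilon<1$ and $L\ge0$, put
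$$\omega(\varepsilon,L)=\varepsilon^2+\frac{2L}{\pi}\,\varepsilon\sqrt{1-\varepsilon^2}+\frac{2L}{\pi}\,\frac{\varepsilon^2}{\sqrt{1-\varepsilon^2}}.\tag{2.1}$$
This function is strictly increasing in each variable. Its first two terms are the fraction of the area of $\mathbb P(\mathbb C^2)$ occupied by a nonoverlapping tube of radius $\arcsin\varepsilon$ about an arc of length $L$ (cf. [9]).

**Theorem 2.1.** *Let $H$ be a complex Hilbert space and let $\gamma_1,\dots,\gamma_n$ be rectifiable curves in $\mathbb P(H)$ of lengths $L_1,\dots,L_n$. Assume that $\varepsilon_k\in(0,1)$ and*
$$\sum_{k=1}^n\omega(\varepsilon_k,L_k)\le1.\tag{2.2}$$
*Then there is a unit vector $x$ such that $|\langle x,u\rangle|\ge\varepsilon_k$ for every $k$ and every point $u$ of $\gamma_k$.*

When all the lengths vanish, this is Ball's theorem.

**Theorem 2.2.** *If $H$ is a complex Hilbert space, then every curve $\gamma$ in $\mathbb P(H)$ of length at most $L$ satisfies*
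$$\operatorname{rad}\gamma\le\arctan(2L/\pi+1).$$
*For every $L\ge0$, there is a closed curve in $\mathbb P(\mathbb C^2)$ of length at most $L$ with $\operatorname{rad}\gamma\ge\arctan(2L/\pi-5)$.*

There is no real analogue, since a real projective line has length $\pi$ and circumradius $\pi/2$.

Now let $N\ge2$, $0<l<1$ and $\phi=\arcsin l$. Call a product (1.1) *admissible* if its subspaces have inclination at least $l$. The number $m\le N$ and the space $H$ are arbitrary. For $\mathbb K=\mathbb R$ or $\mathbb C$, let $q_{\mathbb K}(N,l)$ be the supremum of $\|\mathcal P-P_S\|$ over admissible products in Hilbert spaces over $\mathbb K$.

Let $r_{\mathbb C}(N,l)\le q_{\mathbb C}(N,l)$ be the corresponding supremum of the spectral radius of $\mathcal P-P_S$. This is the worst asymptotic rate of the periodic process $\mathcal P^n$. Finally, set
$$c_n(t)=\cos^n\big(\min\{t/n,\ \pi/2\}\big).$$

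**Theorem 2.3.** (a) *For all $N$ and $l$,*
$$q_{\mathbb C}(N,l)\le c_{N-1}\Big(\max\Big\{2\phi,\ \frac\pi2(\tan\phi-1)\Big\}\Big).$$

(b) *If $l\to1$ and $N(1-l^2)\to\infty$, then*
$$1-q_{\mathbb C}(N,l)\ \sim\ 1-r_{\mathbb C}(N,l)\ \sim\ \frac{\pi^2}{8N(1-l^2)}.$$

(c) *If $l\le1/\sqrt2$, then $q_{\mathbb C}(N,l)=c_{N-1}(2\phi)$ and $r_{\mathbb C}(N,l)\le c_N(4\phi)$. The last inequality is an equality for even $N$.*

**Theorem 2.4.** *If $l\le\cos(\pi/(2N))$, then $q_{\mathbb R}(N,l)=c_{N-1}(2\phi)$. Otherwise $q_{\mathbb R}(N,l)=0$.*

The last theorem concerns the processes studied in [14].

**Theorem 2.5.** *Let $S_1,\dots,S_m$ have inclination at least $l$ in a Hilbert space $H$ over $\mathbb K$. Let each $\mathcal P_n$ be a product of at most $N$ factors $P_{S_j}$ in which every $j$ occurs. Let $A_n:H\to H$ satisfy $A_n(S)\subset S$ and $\|A_ny-A_nx\|\le\|y-x\|$ for $y\in H$, $x\in S$. If $\|x_n-A_n\mathcal P_nx_{n-1}\|\le\delta$ for all $n\ge1$, then*
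$$\limsup_{n\to\infty}\rho(x_n,S)\le\frac{\delta}{1-q_{\mathbb K}(N,l)}.$$
*No smaller coefficient of $\delta$ depending only on $N$, $l$ and $\mathbb K$ is possible, even if $\mathcal P_n$ is a fixed product and $A_n$ is a fixed linear isometry.*

In the regime of Theorem 2.3(b), estimate (1.2) gives a coefficient asymptotic to $2N^2$. The optimal coefficient is asymptotic to $2N/\pi^2$ in real spaces and to $8N(1-l^2)/\pi^2$ in complex spaces.

We do not determine $q_{\mathbb C}(N,l)$ exactly for all $l>1/\sqrt2$, and we do not know whether the third term of (2.1) can be omitted. The number of subspaces in our examples grows with $N$, so no optimality is claimed for fixed $m$ and large $N$.

## 3. PROOFS OF THEOREMS 2.1 AND 2.2

For a real function $F$ which is continuous near $x$, define
$$DF(x,y)=\liminf_{t\to0}\ t^{-2}\Big(\frac1{2\pi}\int_0^{2\pi}F(x+te^{i\vartheta}y)\,d\vartheta-F(x)\Big).$$
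If $F$ is of class $C^2$, this is the Levi form $\partial_\lambda\partial_{\bar\lambda}F(x+\lambda y)|_{\lambda=0}$. Integrals over $\mathbb C$ and $\mathbb C^2$ are taken with respect to Lebesgue measure.

The first lemma produces plurisubharmonic potentials from densities which may change sign.

**Lemma 3.1.** *Let $\chi\ge0$ be a smooth function on $[0,\infty)$ with bounded support. Let $J>0$ be a smooth function on $\mathbb C$ such that $\log J$ is subharmonic. For $X=(z,\xi,\zeta)\in\mathbb C^3\setminus\{0\}$ and $w=(a,b)\in\mathbb C^2$, put $h_X(w)=z-a\xi-b\zeta$ and*
$$G(X)=-\frac1{\pi^2}\int_{\mathbb C^2}\chi'(|w|^2)J(a)\log|h_X(w)|^2\,dw,\qquad \mu=\frac1\pi\int_{\mathbb C}\chi(|a|^2)J(a)\,da.$$
*Then the following assertions hold.*

(i) *$G$ is smooth, and $G(\lambda X)=G(X)+\mu\log|\lambda|^2$ for $\lambda\ne0$.*

(ii) *$DG\ge0$. For fixed $z$ and $\xi$, the value $G(z,\xi,\zeta)$ is a nondecreasing function of $|\zeta|$.*

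(iii) *If $|X|=1$, $p=|z|^2<1$ and $Y=(z_1,\xi_1,\zeta_1)$ is orthogonal to $X$, then*
$$DG(X,Y)\ge\frac{|z_1|^2}{(1-p)^3}\ \chi\Big(\frac p{1-p}\Big)\,J\Big(\frac{z\bar\xi}{1-p}\Big).$$

*Proof.* The identity in (i) follows from $-\int_{\mathbb C}\chi'(|a|^2+|b|^2)\,db=\pi\chi(|a|^2)$.

Put $R=(|\xi|^2+|\zeta|^2)^{1/2}$. If $R=0$, then for $X'$ near $X$ the function $h_{X'}$ has no zeros on the support of $\chi'(|w|^2)$. Hence $G$ is pluriharmonic near $X$.

Let $R>0$. Introduce unitary coordinates $\sigma,\tau$ on $\mathbb C^2$ by
$$w=\sigma\,(\bar\xi,\bar\zeta)/R+\tau\,(\zeta,-\xi)/R,$$
so that $h_X(w)=z-R\sigma$. For $X'$ near $X$, we may integrate in the variables $h=h_{X'}(w)$ and $\tau$. The integrand then becomes $\log|h|^2$ times a compactly supported function which is smooth in $(X',h,\tau)$. Thus $G$ is smooth near $X$. For the same reason, near $X$ it is the $C^2$ limit, as $\eta\downarrow0$, of the functions obtained on replacing $\log|h|^2$ by $\log(|h|^2+\eta)$.

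The Levi form of $X\mapsto\log(|h_X|^2+\eta)$ in the direction $Y$ is $\eta|h_Y|^2(|h_X|^2+\eta)^{-2}$. The densities $\eta(|h|^2+\eta)^{-2}$ converge weakly to the mass $\pi$ at $h=0$. Since $d\sigma=R^{-2}dh$, we obtain
$$DG(X,Y)=-\frac1{\pi R^2}\int_{\mathbb C}\chi'(s+|\tau|^2)\,\psi(\tau)\,d\tau,$$
where $s=|z|^2/R^2$ and $\psi(\tau)$ is the value of $J(a)|h_Y(w)|^2$ at $\sigma=z/R$.

Both $a$ and $h_Y(w)$ are complex affine functions of $\tau$. Hence $\log\psi$ is subharmonic or identically $-\infty$, and $\psi$ is subharmonic. Its mean $\Psi(u)$ over the circle $|\tau|^2=u$ is therefore nondecreasing in $u$. Integration by parts gives
$$R^2DG(X,Y)=-\int_0^\infty\chi'(s+u)\Psi(u)\,du=\chi(s)\psi(0)+\int_0^\infty\chi(s+u)\,d\Psi(u)\ge\chi(s)\psi(0).\tag{3.1}$$
In particular, $DG\ge0$.

A rotation of $b$ shows that $G$ depends on $\zeta$ only through $|\zeta|$. If $(z,\xi)\ne0$, then $G$ is a radial subharmonic function of $\zeta\in\mathbb C$, so it is nondecreasing in $|\zeta|$. If $(z,\xi)=0$, the same conclusion follows from (i), because $\mu\ge0$. This proves (ii).

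In (iii) we have $R^2=1-p$ and $\bar\xi\xi_1+\bar\zeta\zeta_1=-\bar zz_1$. At $\sigma=z/R$, $\tau=0$, it follows that $a=z\bar\xi/R^2$ and
$$h_Y(w)=z_1-z(\bar\xi\xi_1+\bar\zeta\zeta_1)/R^2=z_1/R^2.$$
Substitute these values in (3.1). Lemma 3.1 is proved. □

A *polygon* is obtained from finitely many unit vectors by choosing their phases so that consecutive inner products are nonnegative, and then joining consecutive vectors by shortest great circle arcs. In the parametrization by arc length, $\gamma(t)$ and $\gamma'(t)$ are orthonormal. One-sided derivatives are used at the vertices.

**Lemma 3.2.** *Let $\gamma:[0,L]\to H$, $L>0$, be a polygon in a finite-dimensional complex Hilbert space, and let $0<\varepsilon<1$. There are numbers $M>0$ arbitrarily close to $\omega(\varepsilon,L)$ for which some continuous function $\Phi$ on $H\setminus\{0\}$ has the following properties.*

(i) *$\Phi(\lambda x)=\Phi(x)+M\log|\lambda|^2$ for $\lambda\ne0$.*

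(ii) *$D\Phi(x,y)\ge0$ for all orthonormal $x,y$.*

(iii) *If $\|x\|=1$ and $|\langle x,\gamma(t_0)\rangle|\le\varepsilon$ for some $t_0$, then $D\Phi(x,y)\ge1$ for some unit vector $y\perp x$.*

*Proof.* We use two potentials. The first accounts for the time which $x$ spends in the moving plank $|\langle x,\gamma(t)\rangle|\le\varepsilon$, and the second for its entries and exits.

*Step 1: construction of $\Phi$.* Fix $\varepsilon_1\in(\varepsilon,1)$ and $\eta>0$. Choose a smooth nonincreasing function $\beta$ on $[0,1]$ with $\beta=1$ on $[0,\varepsilon^2]$ and $\beta=0$ on $[\varepsilon_1^2,1]$. Put $c=\varepsilon/\sqrt{1-\varepsilon^2}$ and define
$$\chi_0\Big(\frac p{1-p}\Big)=(1-p)^2\beta(p),\qquad J_0(a)=1,$$
$$\chi_1\Big(\frac p{1-p}\Big)=-(1-p)^3\beta'(p),\qquad J_1(a)=\frac{(|c^2+a^2|^2+\eta)^{1/2}}{2c}.$$
The function $\log J_1$ is subharmonic. The identity
$$|c^2+a^2|^2=(c^2-|a|^2)^2+4c^2(\operatorname{Re}a)^2$$
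shows that $J_1(a)\ge|\operatorname{Re}a|$ everywhere, and that $J_1(a)\to|\operatorname{Re}a|$ on the circle $|a|=c$ as $\eta\to0$.

Let $G_0,\mu_0$ and $G_1,\mu_1$ be given by Lemma 3.1. Writing $\bar J_1(p)$ for the mean of $J_1$ over the circle $|a|^2=p/(1-p)$, we have
$$\mu_0=\int_0^1\beta(p)\,dp,\qquad \mu_1=\int_0^1|\beta'(p)|(1-p)\bar J_1(p)\,dp.$$
As $\varepsilon_1\to\varepsilon$ and $\eta\to0$, these numbers tend to $\varepsilon^2$ and $\frac2\pi\varepsilon\sqrt{1-\varepsilon^2}$, respectively.

Put $v=(1-\varepsilon_1^2)^{-1/2}$ and $\kappa=2v/\pi$. Let $Q_t$ be the orthogonal projection onto $\{\gamma(t),\gamma'(t)\}^\perp$, and set
$$X_t(x)=\big(\langle x,\gamma(t)\rangle,\ \langle x,\gamma'(t)\rangle,\ \|Q_tx\|\big),$$
$$\Phi(x)=\tfrac12G_0(X_0(x))+\tfrac12G_0(X_L(x))+\int_0^L(G_1+\kappa G_0)(X_t(x))\,dt.$$
Since $|X_t(x)|=\|x\|$, this function is continuous on $H\setminus\{0\}$. By Lemma 3.1, it satisfies (i) with $M=\mu_0+L(\mu_1+\kappa\mu_0)$. In the above limit, $M\to\omega(\varepsilon,L)$.

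*Step 2: a lower bound for $D\Phi$.* Fix orthonormal $x,y$ and write $X_t=X_t(x)$. Let $e_t=Q_tx/\|Q_tx\|$, with $e_t=0$ if $Q_tx=0$, and put
$$Y_t=\big(\langle y,\gamma(t)\rangle,\ \langle y,\gamma'(t)\rangle,\ \langle y,e_t\rangle\big).$$
Then $|Y_t|\le1$ and $\langle Y_t,X_t\rangle=\langle y,x\rangle=0$. Since $|\langle x+\lambda y,e_t\rangle|\le\|Q_t(x+\lambda y)\|$, Lemma 3.1(ii) gives
$$G_j(X_t(x+\lambda y))\ge G_j(X_t+\lambda Y_t),\qquad j=0,1,$$
with equality at $\lambda=0$. The right-hand side is smooth near $\lambda=0$, with derivatives bounded uniformly in $t$. Hence
$$D\Phi(x,y)\ge\tfrac12DG_0(X_0,Y_0)+\tfrac12DG_0(X_L,Y_L)+\int_0^L(DG_1+\kappa DG_0)(X_t,Y_t)\,dt.\tag{3.2}$$
Both endpoint terms and the integrand are nonnegative, which proves (ii).

*Step 3: the choice of $y$.* Let $x$ and $t_0$ be as in (iii). Put $p(t)=|\langle x,\gamma(t)\rangle|^2$ and $B(t)=\beta(p(t))$, so that $B(t_0)=1$. Let $[t_1,t_2]$ be the component of $\{t:p(t)\le\varepsilon_1^2\}$ containing $t_0$. On this interval define
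$$\nu(t)=\frac{\gamma(t)-\langle\gamma(t),x\rangle x}{\sqrt{1-p(t)}}.$$
These are unit vectors orthogonal to $x$. The numerator has speed at most $1$ and norm at least $1/v$, so $\|\nu'\|\le v$. Choose $y=\nu(t_0)$. Then
$$|\langle y,\nu(t)\rangle|^2\ge C(t):=\cos^2\theta(t),\qquad\text{where }\ \theta(t)=\min\{v|t-t_0|,\ \pi/2\}.$$
If $X_t=(z,\xi,\zeta)$, then $p'=2\operatorname{Re}z\bar\xi$. Moreover, $|\langle y,\gamma\rangle|^2=(1-p)|\langle y,\nu\rangle|^2$. Thus Lemma 3.1(iii) and the inequality $J_1(a)\ge|\operatorname{Re}a|$ yield
$$DG_0(X_t,Y_t)\ge B(t)C(t),\qquad DG_1(X_t,Y_t)\ge\tfrac12|B'(t)|C(t)\tag{3.3}$$
on $[t_1,t_2]$.

Set $W(t)=\frac2\pi\int_{\theta(t)}^{\pi/2}\cos^2u\,du$. Then $W(t_0)=1/2$, and $W'=-\kappa C$ for $t>t_0$. We also have $0\le W\le C/2$. Indeed, the function
$$\theta\mapsto\tfrac12\cos^2\theta-\tfrac2\pi\int_\theta^{\pi/2}\cos^2u\,du$$
vanishes at $0$ and $\pi/2$, and its derivative $\cos\theta\,(\frac2\pi\cos\theta-\sin\theta)$ is first positive and then negative.

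By (3.3), the part of the integral in (3.2) over $[t_0,t_2]$ is at least
$$\int_{t_0}^{t_2}\big(\tfrac12|B'|C+\kappa BC\big)\,dt\ \ge\ -\int_{t_0}^{t_2}(BW)'\,dt=\tfrac12-B(t_2)W(t_2).$$
If $t_2<L$, then $B(t_2)=0$. If $t_2=L$, then $B(t_2)W(t_2)\le\frac12DG_0(X_L,Y_L)$ by (3.3). In both cases, this part of the integral and the endpoint term at $L$ together contribute at least $1/2$ to (3.2). By symmetry, so do the part over $[t_1,t_0]$ and the endpoint term at $0$. Hence $D\Phi(x,y)\ge1$. Lemma 3.2 is proved. □

*Completion of the proof of Theorem 2.1.* Assume first that $H$ is finite-dimensional, that the curves are polygons, and that (2.2) is strict. Prolonging the curves slightly, we may suppose that all $L_k>0$. By Lemma 3.2, choose functions $\Phi_k$ for which $M=\sum M_k<1$.

Let $x$ maximize $\Phi=\sum\Phi_k$ on the unit sphere. For every unit vector $y\perp x$, property (i) gives
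$$\Phi(x+\lambda y)\le\Phi(x)+M\log(1+|\lambda|^2).$$
Therefore $\sum_kD\Phi_k(x,y)\le D\Phi(x,y)\le M<1$. Properties (ii) and (iii) now force $|\langle x,\gamma_k(t)\rangle|>\varepsilon_k$ for all $k$ and $t$.

In the general case, take finite subsets $F_k$ of the curves and a number $s\in(0,1)$. Apply the preceding case, with the numbers $s\varepsilon_k$, to inscribed polygons through the sets $F_k$. We get a unit vector with $|\langle x,u\rangle|\ge s\varepsilon_k$ for all $u\in F_k$. As the sets $F_k$ increase and $s\to1$, these vectors have a weak cluster point. It satisfies all the required inequalities and its norm lies in $(0,1]$, so it remains to normalize it. Theorem 2.1 is proved. □

The examples rest on a simple fact. If $x,x^\perp$ is an orthonormal basis of $\mathbb K^2$, then $d(x,u)+d(x^\perp,u)=\pi/2$. Consequently,
$$\text{if every point of }\mathbb P(\mathbb K^2)\text{ is within }\alpha\text{ of }E,\text{ then }\operatorname{rad}E\ge\pi/2-\alpha.\tag{3.4}$$
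The curve in the next lemma is a crude version of the sphere-filling ropes of [6].

**Lemma 3.3.** *For each integer $k\ge1$, some closed curve in $\mathbb P(\mathbb C^2)$ of length at most $2k+5$ passes within $\pi/(4k)$ of every point.*

*Proof.* The space $\mathbb P(\mathbb C^2)$ is a round sphere of radius $1/2$. The parallel at distance $\sigma$ from a pole has length $\pi\sin2\sigma$. Take the parallels with $\sigma=(2j-1)\pi/(4k)$, $1\le j\le k$. Every point is within $\pi/(4k)$ of one of them. Their total length is
$$\frac{\pi}{\sin(\pi/(2k))}\le2k+\pi-2,$$
because $1/\sin u-1/u\le1-2/\pi$ on $(0,\pi/2]$. Joining them by an arc of a meridian, traversed twice, adds less than $\pi$. Lemma 3.3 is proved. □

*Proof of Theorem 2.2.* Put $T=1+2L/\pi$ and $\varepsilon=(1+T^2)^{-1/2}$. Since $(T-1)\sqrt{1+T^2}\le T^2$, we have
$$\omega(\varepsilon,L)=\varepsilon^2\Big(1+(T-1)T+\frac{(T-1)\sqrt{1+T^2}}T\Big)\le\varepsilon^2(1+T^2)=1.$$
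Theorem 2.1 gives $\operatorname{rad}\gamma\le\arccos\varepsilon=\arctan T$.

The second assertion is trivial for $L<7$. For $L\ge7$, apply Lemma 3.3 with $k=\lfloor(L-5)/2\rfloor$. By (3.4),
$$\tan(\operatorname{rad}\gamma)\ge\cot\frac\pi{4k}\ge\frac{4k}\pi-\frac12\ge\frac{2L}\pi-5.$$
Theorem 2.2 is proved. □

## 4. PROOFS OF THEOREMS 2.3–2.5

The subspace $S^\perp$ is invariant under every $P_{S_j}$, and $\mathcal P-P_S=\mathcal P(I-P_S)$. It therefore suffices to study $\mathcal P$ on $S^\perp$.

**Lemma 4.1.** *Let $\mathcal P$ be admissible, over either field, and let $u_0\in S^\perp$ be a unit vector with $\mathcal Pu_0\ne0$. For $1\le j\le N$, let $u_j$ be the normalization of $P_{S_{i_j}}u_{j-1}$, and put $\theta_j=d(u_{j-1},u_j)$. Then $\operatorname{rad}\{u_1,\dots,u_N\}\ge\phi$ and*
$$\|\mathcal Pu_0\|\le c_{N-1}(\theta_2+\dots+\theta_N),\qquad\|\mathcal Pu_0\|\le c_N(\theta_1+\dots+\theta_N).\tag{4.1}$$

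*Proof.* We have $\|\mathcal Pu_0\|=\prod_{j=1}^N\cos\theta_j$, so (4.1) follows from the concavity of $\log\cos$.

Suppose that a unit vector $x$ satisfies $d(x,u_j)<\phi$ for $1\le j\le N$. Replacing $x$ by its normalized projection onto $S^\perp$ does not increase these distances. Then $\rho(x,S)=1$, while $\rho(x,S_{i_j})\le\sin d(x,u_j)<l$ for all $j$. This contradicts admissibility. Lemma 4.1 is proved. □

The next lemma is a standard comparison result, which we prove for completeness.

**Lemma 4.2.** *A curve of length $L$ in $\mathbb P(H)$ has circumradius at most $L/2$. If it is closed and $L<\pi$, its circumradius is at most $L/4$.*

*Proof.* For the first assertion, take the midpoint of the curve as the center.

For the second, let $u'$ and $u''$ divide the curve into arcs of equal length. Put $\theta=d(u',u'')<\pi/2$, choose the phases so that $\langle u',u''\rangle=\cos\theta$, and let $x$ be the normalization of $u'+u''$. For a point $u$ of the curve, put $a=d(u,u')$, $b=d(u,u'')$ and $s=d(u,x)$. Since $u'-u''\perp x$, the parallelogram identity gives
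$$\cos^2a+\cos^2b\le(1+\cos\theta)\cos^2s+(1-\cos\theta)\sin^2s=1+\cos\theta\cos2s.$$
On the other hand, $a+b\le L/2$ and $|a-b|\le\theta$, so
$$\cos^2a+\cos^2b=1+\cos(a+b)\cos(a-b)\ge1+\cos(L/2)\cos\theta.$$
Hence $2s\le L/2$. Lemma 4.2 is proved. □

All our examples consist of lines $\mathbb Ku_1,\dots,\mathbb Ku_N$ in $\mathbb K^2$, not all equal. For these, $S=\{0\}$ and the inclination equals $\sin(\operatorname{rad}\{u_1,\dots,u_N\})$. The product of the projections has norm $\prod_{j<N}|\langle u_j,u_{j+1}\rangle|$. Its spectral radius is this norm multiplied by $|\langle u_N,u_1\rangle|$.

*Proof of Theorem 2.3.* (a) In Lemma 4.1, the polygon through $u_1,\dots,u_N$ has length $L=\theta_2+\dots+\theta_N$ and circumradius at least $\phi$. Lemma 4.2 gives $L\ge2\phi$, and Theorem 2.2 gives $L\ge\frac\pi2(\tan\phi-1)$. Now apply (4.1).

(b) Put $\alpha=\pi/2-\phi$. Then $\alpha\sim\sqrt{1-l^2}\to0$ and $N\alpha^2\to\infty$. Since $c_n(t)\le\exp(-t^2/(2n))$, part (a) yields
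$$1-r_{\mathbb C}(N,l)\ge1-q_{\mathbb C}(N,l)\ge(1+o(1))\frac{\pi^2}{8N\alpha^2}.$$

For the opposite inequality, fix $s\in(0,1)$, and put $k=\lceil\pi/(4s\alpha)\rceil$ and $L=2k+5$. Place $N$ points at equal intervals along the curve of Lemma 3.3. Cyclically consecutive points are at distance at most $L/N$, and $L/N=o(\alpha)$. Eventually, therefore, every point of $\mathbb P(\mathbb C^2)$ is within $s\alpha+L/N\le\alpha$ of one of them. By (3.4), the product of the projections onto these lines is admissible. Thus
$$r_{\mathbb C}(N,l)\ge\cos^N\frac LN\ge1-\frac{L^2}{2N}=1-(1+o(1))\frac{\pi^2}{8s^2N\alpha^2}.$$
Letting $s\to1$ proves (b).

(c) Here $\phi\le\pi/4$. Consider the vectors
$$u_j=(\cos\vartheta_j,\ \sin\vartheta_j),\qquad\vartheta_j=\frac{2\phi(j-1)}{N-1},\qquad1\le j\le N.\tag{4.2}$$
Since $d(u_1,u_N)=2\phi$, their circumradius in $\mathbb P(\mathbb C^2)$ is at least $\phi$. The corresponding product has norm $c_{N-1}(2\phi)$. Together with (a), this determines $q_{\mathbb C}(N,l)$.

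Next, let $\mathcal P$ be admissible and let its restriction to $S^\perp$ have spectral radius $r>0$. This restriction has an approximate eigenvalue of modulus $r$. Apply Lemma 4.1 along a sequence of corresponding approximate eigenvectors $u_0$. Then $\|\mathcal Pu_0\|\to r$ and $d(u_N,u_0)\to0$. By Lemma 4.2, the closed polygon through $u_0,\dots,u_N$ has length at least $\min\{\pi,4\phi\}=4\phi$. Hence $\theta_1+\dots+\theta_N\ge4\phi-o(1)$, and (4.1) gives $r\le c_N(4\phi)$.

If $N=2k$, equality is attained by the vectors $(\cos\vartheta,\sin\vartheta)$ with
$$\vartheta=0,\ h,\ \dots,\ kh,\ (k-1)h,\ \dots,\ h,\qquad h=4\phi/N.$$
Theorem 2.3 is proved. □

*Proof of Theorem 2.4.* Lemmas 4.1 and 4.2 give $q_{\mathbb R}(N,l)\le c_{N-1}(2\phi)$, as above.

Let $l\le\cos(\pi/(2N))$, that is, $2\phi\le\pi-\pi/N$. The space $\mathbb P(\mathbb R^2)$ is a circle of length $\pi$. The points (4.2) divide it into $N-1$ arcs of length $2\phi/(N-1)\le\pi/N$ and one arc of length $\pi-2\phi\ge\pi/N$. Every point is thus within $\pi/2-\phi$ of one of them. By (3.4), the corresponding product is admissible, and its norm is $c_{N-1}(2\phi)$.

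Now let $l>\cos(\pi/(2N))$. We use the zone theorem of Jiang and Polyanskii [10], in the form given in [12]: for any $N$ unit vectors $u_j$ in a real Hilbert space, there is a unit vector $x$ with $|\langle x,u_j\rangle|\ge\sin(\pi/(2N))$ for all $j$. Thus any $N$ points have circumradius at most $\pi/2-\pi/(2N)<\phi$. By Lemma 4.1, every admissible product vanishes on $S^\perp$. Theorem 2.4 is proved. □

*Proof of Theorem 2.5.* Write $q=q_{\mathbb K}(N,l)$, which is less than $1$ by Theorems 2.3 and 2.4. Repeating a factor, we may assume that each $\mathcal P_n$ has exactly $N$ factors. As in [14, Lemma 3.1],
$$\rho(x_n,S)\le\delta+\|A_n\mathcal P_nx_{n-1}-A_nP_Sx_{n-1}\|\le\delta+q\,\rho(x_{n-1},S),$$
and the stated bound follows.

To see that it is optimal, choose an admissible $\mathcal P$ and a unit vector $u\in S^\perp$ for which $q'=\|\mathcal Pu\|$ is arbitrarily close to $q$. Since $\mathcal Pu\in S^\perp$, there is a linear isometry $A$ of $H$ which fixes $S$ pointwise and satisfies $A\mathcal Pu=q'u$. The constant sequence $x_n=\delta u/(1-q')$ then satisfies
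$$\|x_n-A\mathcal Px_{n-1}\|=\delta,\qquad\rho(x_n,S)=\frac{\delta}{1-q'}.$$
Theorem 2.5 is proved. □

## References

1. C. Badea, S. Grivaux and V. Müller, The rate of convergence in the method of alternating projections, St. Petersburg Math. J. 23 (2012), 413–434.
2. C. Badea and D. Seifert, Ritt operators and convergence in the method of alternating projections, J. Approx. Theory 205 (2016), 133–148.
3. K. Ball, The complex plank problem, Bull. London Math. Soc. 33 (2001), 433–442.
4. H. H. Bauschke and J. M. Borwein, On projection algorithms for solving convex feasibility problems, SIAM Rev. 38 (1996), 367–426.
5. I. Feshchenko, On the optimal error bound for the first step in the method of cyclic alternating projections, arXiv:1908.00531.
6. H. Gerlach and H. von der Mosel, On sphere-filling ropes, Amer. Math. Monthly 118 (2011), 863–876.
7. A. Glazyrin, R. Karasev and A. Polyanskii, Extensions of polynomial plank covering theorems, arXiv:2211.10886.
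8. I. Halperin, The product of projection operators, Acta Sci. Math. (Szeged) 23 (1962), 96–99.
9. H. Hotelling, Tubes and spheres in $n$-spaces, and a class of statistical problems, Amer. J. Math. 61 (1939), 440–460.
10. Z. Jiang and A. Polyanskii, Proof of László Fejes Tóth's zone conjecture, Geom. Funct. Anal. 27 (2017), 1367–1377.
11. J. von Neumann, On rings of operators. Reduction theory, Ann. of Math. 50 (1949), 401–485.
12. O. Ortega-Moreno, An optimal plank theorem, Proc. Amer. Math. Soc. 149 (2021), 1225–1237.
13. O. Ortega-Moreno, The complex plank problem, revisited, arXiv:2111.03961.
14. E. Pustylnik, S. Reich and A. J. Zaslavski, Asymptotic behavior of infinite products of projection and nonexpansive operators with computational errors, J. Nonlinear Anal. Optim. 3 (2012), 79–84.
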